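# Sign-Consistent Johnson-Lindenstrauss Compression, One Column at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse random matrices in which every column has a single sign are a model of compression in the brain. Allen-Zhu, Gelashvili, Micali and Shavit proved that such matrices have the Johnson-Lindenstrauss (JL) property with $O(\varepsilon^{-2}\log^2(1/\delta))$ rows and $O(\varepsilon^{-1}\log(1/\delta))$ non-zero entries per column. Their proof enumerates colored multigraphs. Jagadeesan's simpler proof relies on decoupling and on moment inequalities of Khintchine and Latała.

We give a self-contained proof of about one page: remove the largest coordinate of the input, apply the AM-GM inequality, and induct. It yields explicit constants and the known tradeoff between dimension and sparsity. A separate short argument reproves the nearly matching lower bound.

## 1 Introduction

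Many neural pathways pass the activity of a large population of neurons to a much smaller one. Ganguli and Sompolinsky [GS12] suggested that random connections can do this while keeping similar inputs similar, by the mechanism of the JL lemma [JL84].

**JL Compression under Neural Constraints.** A random $m\times d$ matrix $A$ has the *$(\varepsilon,\delta)$-JL property* if each fixed $x\in\mathbb R^d$ satisfies $\|Ax\|_2=(1\pm\varepsilon)\|x\|_2$ except with probability at most $\delta$. In the neural model, column $j$ lists the synapses leaving input neuron $j$. A neuron has few synapses, so the columns should be *sparse*. It typically excites all of its targets or inhibits all of them, so $A$ should be *sign-consistent*: no column contains both a positive and a negative entry.

The main theorem of Allen-Zhu, Gelashvili, Micali and Shavit [AGMS14] says that the natural construction works. Each column receives $s$ random positions and one random sign, with $s=\Theta(\varepsilon^{-1}\log(1/\delta))$ and $m=\Theta(s^2)$.

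### 1.1 Two Challenges

**Shared Signs.** All rows use the same $d$ random signs. The error therefore cannot be analyzed one row at a time, as it can for ordinary sparse JL matrices [KN14].

**Heavy Overlaps.** The error is a quadratic form in these signs, weighted by the overlaps between pairs of columns. An overlap is roughly Poisson, and its tail is too heavy for the usual sub-Gaussian estimates (see Section 3).

**Three Prior Approaches.** The original proof [AGMS14] expands a high moment of the error as a sum over edge-colored multigraphs, which it enumerates in six stages.

Jagadeesan [Jag19] removed this enumeration and found a dimension-sparsity tradeoff. Hers is the simplest complete proof that we know of. It decouples the quadratic form, splits off the largest $\Theta(\log(1/\delta))$ coordinates, and applies Khintchine's inequality to the remainder. The two parts are then estimated separately, using two moment theorems of Latała [Lat97] and bounds on binomial moments.

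Skorski [Sko20] proposed a proof by decoupling and moment generating functions. The argument in that preprint depends on a sub-Gaussian estimate that does not hold, as Section 3 shows.

### 1.2 Our Contributions

We reprove the construction theorem of [AGMS14] and its companion lower bound.

**Thm 1.** "THE CONSTRUCTION WORKS, BY A SINGLE INDUCTION." *For all $s\le m$ and every unit vector $x$,*
$$\Pr\Big[\big|\|Ax\|_2^2-1\big|>\varepsilon\Big]\le 3\,(1+m/s^2)^{-\varepsilon s/4}.$$
*In particular, $s=\lceil 4\varepsilon^{-1}\log_2(3/\delta)\rceil$ and $m=s^2$ suffice.*

Section 4 contains the entire proof. It uses no decoupling, no moment inequalities, and no division into large and small coordinates. Its tools are the binomial theorem, AM-GM, Markov's inequality, and elementary Gaussian integrals.

**Thm 2.** "THE DIMENSION IS NEARLY OPTIMAL." *If $\varepsilon\le 1/20$, $\delta\le\varepsilon^{12}$ and $m\le d/2$, then every sign-consistent JL distribution has $m=\tilde\Omega\big(\varepsilon^{-2}\log(1/\delta)\min\{\log d,\log(1/\delta)\}\big)$.*

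The two proofs are independent of each other.

**Additional Results.** Appendix A derives Jagadeesan's tradeoff, as well as the block and limited-independence versions of Theorem 1 mentioned in [AGMS14].

### 1.3 In Sum

Sign-consistent compression follows from one fact about two columns: their overlap has a bounded exponential moment. Removing coordinates from largest to smallest carries this fact from two columns to the whole matrix.

## 2 Related Mathematical Work

The closest work is [Jag19], and we take three ideas from it. The coordinates should be ordered by size, with each pair charged to its larger member. The overlaps with one fixed column are independent. Finally, one must exploit the boundedness of the signs, since the Hanson-Wright inequality is too weak here.

Exponential moments, combined with convexity with weights $x_j^2$, appear for this problem in [Sko20]. Induction on coordinates through a Hölder-type step is familiar from Talagrand [Tal95]. Ziemann [Zie25] proves the Hanson-Wright inequality by exposing one variable at a time. Linearizing a square with an auxiliary Gaussian is standard. What we add is the induction of Lemma 4.2, which linearizes a power of $\cosh$ with a *bounded* sum of signs whose length is set by the largest coordinate.

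Plan and Vershynin [PV25] treat general matrices with independent sub-Gaussian unit columns. For the present matrices with $m=s^2$, their tail exponent is at best of order $\varepsilon^2s$, whereas $\varepsilon s$ is needed.

For Theorem 2 we keep the plan of [AGMS14]: incoherence forces large $\ell_1$ norms, these force large correlations, and signed test vectors detect them. That paper obtains the $\ell_1$ bound by extending a counting argument of Nelson and Nguyễn [NN13]. We substitute three classical devices, each proved where it is used: the trace bound of Welch [Wel74], Maurey's sampling argument [Pis81], and the Johnson bound [Joh62].

## 3 A Simple Illustration

This section is not used in the proofs. Take $x=(e_1+e_2)/\sqrt2$. Then $\|Ax\|_2^2-1=\pm Q/s$, where the sign is uniform and $Q$ counts the rows shared by the first two columns.

When $m=s^2$ and $s\to\infty$, the overlap $Q$ converges to a Poisson variable of mean one. Its second moment stays bounded, but the sub-Gaussian norm of $\pm Q$ does not. This contradicts [Sko20, Proposition 21], which controls the latter by the former. For an exact example, take $s=1$. The error then exceeds $1/2$ with probability $1/(2m)$, whereas [Sko20, Theorem 5] would give $e^{-\Omega(\sqrt m)}$.

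A sub-Gaussian estimate does hold on a *bounded interval* of exponents. Our induction is arranged so that it never leaves this interval.

## 4 Proof of Theorem 1

For integers $1\le s\le m$, let $\mathcal A^{m,d,s}$ be the distribution of the $m\times d$ matrix with columns
$$v_j=\sigma_j\mathbf 1_{S_j}/\sqrt s .$$
Here $\sigma_j$ is a uniform sign, $S_j$ is a uniform $s$-element subset of $[m]$, and all these choices are independent. The columns are unit vectors, and
$$\Pr[U\subseteq S_j]\le (s/m)^{|U|}\qquad\text{for all }U\subseteq[m].\tag{4.1}$$
Indeed, this probability is $\prod_{i=0}^{|U|-1}\frac{s-i}{m-i}$ if $|U|\le s$, and zero otherwise.

**Theorem 1.** *Let $A\sim\mathcal A^{m,d,s}$. For every unit vector $x\in\mathbb R^d$ and every $\varepsilon>0$,*
$$\Pr\Big[\big|\|Ax\|_2^2-1\big|>\varepsilon\Big]\le 3\,(1+m/s^2)^{-\varepsilon s/4}.$$
*Consequently, for $\varepsilon,\delta\in(0,1)$, the matrix $A$ has the $(\varepsilon,\delta)$-JL property whenever $s\ge4\varepsilon^{-1}\log_2(3/\delta)$ and $m\ge s^2$.*

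Throughout, write
$$Z(x)=\|Ax\|_2^2-1,\qquad L=\ln(1+m/s^2),\qquad \lambda=sL/4 .$$
We first consider two columns.

**Lemma 4.1.** *If $i\ne j$ and $|t|\le1$, then $\mathbb E\big[e^{4\lambda t\langle v_i,v_j\rangle}\,\big|\,v_i\big]\le e^{t^2}$.*

*Proof.* Fix $v_i$ and let $Q=|S_i\cap S_j|$, so that $4\lambda\langle v_i,v_j\rangle=\sigma_i\sigma_jLQ$. By the binomial theorem and (4.1),
$$\mathbb E\,e^{LQ}=\sum_{U\subseteq S_i}(m/s^2)^{|U|}\Pr[U\subseteq S_j]\le(1+1/s)^s\le e .$$
For $z\ge0$, the power series of $\cosh$ gives $\cosh(tz)\le1+t^2(\cosh z-1)\le1+t^2(e^z-1)/2$. After averaging over $\sigma_j$, the expectation in the lemma is therefore
$$\mathbb E\cosh(tLQ)\le1+t^2(e-1)/2\le e^{t^2}.\qquad\square$$

We now pass to the whole matrix.

**Lemma 4.2.** *For every unit vector $x$ and either choice of sign, $\mathbb E\,e^{\pm\lambda Z(x)}\le\sqrt2$.*

*Proof.* We induct on the number of non-zero coordinates of $x$. If there is only one, then $Z(x)=0$.

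Otherwise, relabel so that $x_1$ has the largest absolute value, and put $p=x_1^2\in(0,1)$ and $k=\lceil1/p\rceil$. Write $x=x_1e_1+\sqrt{1-p}\,y$, where $y$ is a unit vector with $y_1=0$ and smaller support. Expanding the square gives
$$\lambda Z(x)=(1-p)\,\lambda Z(y)+Y,\qquad\text{where}\quad Y=2\lambda\sum_{j>1}x_1x_j\langle v_1,v_j\rangle .$$
Flipping $\sigma_1$ negates $Y$ and leaves $Z(y)$ unchanged. Average over $\sigma_1$, and then use the AM-GM inequality $\alpha^{1-p}\beta^p\le(1-p)\alpha+p\beta$ with $\beta=(\cosh Y)^{1/p}\le(\cosh Y)^k$:
$$\mathbb E\,e^{\pm\lambda Z(x)}=\mathbb E\big[e^{\pm(1-p)\lambda Z(y)}\cosh Y\big]\le(1-p)\,\mathbb E\,e^{\pm\lambda Z(y)}+p\,\mathbb E\big[(\cosh Y)^k\big].$$
By the induction hypothesis, it remains to show that $\mathbb E[(\cosh Y)^k]\le\sqrt2$.

Let $R$ be a sum of $k$ fresh independent uniform signs, so that $(\cosh Y)^k=\mathbb E_R\,e^{RY}$. We have
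$$RY=\sum_{j>1}4\lambda t_j\langle v_1,v_j\rangle,\qquad\text{where}\quad t_j=Rx_1x_j/2 .$$
Since $|R|\le k$, $|x_j|\le|x_1|$ and $kp\le1+p$,
$$|t_j|\le\frac{kp}2\le1\qquad\text{and}\qquad\sum_{j>1}t_j^2=\frac{R^2p(1-p)}4\le\frac{R^2}{4k}.$$
Given $R$ and $v_1$, the terms of $RY$ are independent, and Lemma 4.1 applies to each of them. Thus, with $g$ an independent standard Gaussian,
$$\mathbb E\big[(\cosh Y)^k\big]\le\mathbb E\,e^{R^2/(4k)}=\mathbb E\,e^{gR/\sqrt{2k}}=\mathbb E\Big[\cosh^k\frac{g}{\sqrt{2k}}\Big]\le\mathbb E\,e^{g^2/4}=\sqrt2 .$$
The last inequality is $\cosh z\le e^{z^2/2}$. $\square$

**Proof of Theorem 1.** Lemma 4.2 and Markov's inequality give
$$\Pr[|Z(x)|>\varepsilon]\le2\sqrt2\,e^{-\lambda\varepsilon}\le3\,(1+m/s^2)^{-\varepsilon s/4}.$$
For the stated $s$ and $m$, this is at most $3\cdot2^{-\varepsilon s/4}\le\delta$. The JL property follows from $\big|\|Ax\|_2-1\big|\le|Z(x)|$ and scaling. $\blacksquare$

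## 5 Proof of Theorem 2

**Theorem 2.** *Let $0<\varepsilon\le1/20$, $0<\delta\le\varepsilon^{12}$ and $m\le d/2$. If a distribution over sign-consistent $m\times d$ matrices has the $(\varepsilon,\delta)$-JL property, then*
$$m=\Omega\left(\frac{\varepsilon^{-2}\log(1/\delta)}{\log(\varepsilon^{-2}\log(1/\delta))}\,\min\{\log d,\log(1/\delta)\}\right).$$

This includes Theorem 2 of [AGMS14], whose hypothesis $m\le O(d/\log(1/\varepsilon))$ implies $m\le d/2$ once $\varepsilon$ is below a suitable constant.

### 5.1 Correlation Lower Bound for Non-Negative Vectors

**Lemma 5.1.** *Let $n\ge2m$ and $0<\gamma\le1/4$. Let $v_1,\dots,v_n\in\mathbb R^m$ be non-negative unit vectors with $\langle v_i,v_j\rangle\le\gamma$ for $i\ne j$. Then the average $\rho$ of $\langle v_i,v_j\rangle$ over $i\ne j$ satisfies*
$$\text{(a)}\quad\rho\ge\frac1{2\gamma m},\qquad\qquad\text{(b)}\quad\rho\ge\frac{\log(n/2)}{64\,\gamma m\log(m/\gamma)}.$$

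*Proof.* (a) The Gram matrix has trace $n$ and rank at most $m$. Cauchy-Schwarz on its eigenvalues gives
$$n^2/m\le\sum_{i,j}\langle v_i,v_j\rangle^2\le n+\gamma n^2\rho .$$
Now use $n\le n^2/(2m)$.

(b) Let $t=\lfloor\log(n/2)/\log(m/\gamma)\rfloor$. If $t=0$, then (a) implies (b), so assume $t\ge1$. Call $v_j$ *light* if $\|v_j\|_1^2\le t/(4\gamma)$. We show that at most half of the vectors are light.

Let $v$ be light and put $\ell=\|v\|_1$. Sample $r_1,\dots,r_t\in[m]$ independently from the probability vector $v/\ell$, and set $u=e_{r_1}+\dots+e_{r_t}$. Then $\mathbb E\langle u,v\rangle=t/\ell$ and $\mathbb E\|u\|_2^2\le t+t^2/\ell^2$. Hence
$$\frac{\mathbb E[\langle u,v\rangle^2]}{\mathbb E\|u\|_2^2}\ge\frac t{\ell^2+t}\ge\frac{4\gamma}{1+4\gamma}\ge2\gamma .$$
So some outcome satisfies $\langle u,v\rangle\ge\sqrt{2\gamma}\,\|u\|_2$. Assign $v$ to such a $u$.

If $K$ vectors are assigned to the same $u$, their sum $w$ satisfies $2\gamma K^2\le\|w\|_2^2\le K+\gamma K^2$, so $K\le1/\gamma$. There are at most $m^t$ possible $u$, and therefore at most $m^t/\gamma\le(m/\gamma)^t\le n/2$ light vectors.

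By Cauchy-Schwarz and non-negativity,
$$n+n^2\rho\ge\Big\|\sum_jv_j\Big\|_2^2\ge\frac1m\Big(\sum_j\|v_j\|_1\Big)^2\ge\frac{n^2t}{16\gamma m}.$$
Part (a) gives $n\le n^2\rho$. Thus $\rho\ge t/(32\gamma m)\ge(t+1)/(64\gamma m)$, which proves (b). $\square$

### 5.2 From Correlation to Dimension

**Proof of Theorem 2.** Let $n=\min\{d,\lfloor\delta^{-1/4}\rfloor\}$. If $n<2m$, then $n\ne d$, so
$$2m>\delta^{-1/4}\ge\varepsilon^{-2}\delta^{-1/12}=\Omega(\varepsilon^{-2}\log^2(1/\delta)),$$
and we are done. Assume $n\ge2m$, and put $N=\min\{n,\lfloor\frac12\log_2(1/\delta)\rfloor\}\ge2$.

*Fixing one matrix.* Choose a uniform $N$-element set $G\subseteq[n]$, independently of $A$. Test norm preservation on the vectors $e_i$ $(i\le n)$, on $e_i\pm e_j$ $(i<j\le n)$, and on all $2^N$ sign vectors with support $G$. Some test fails with probability at most $(n^2+2^N)\delta\le2\sqrt\delta$.

Fix a sign-consistent $A$ whose failure probability over $G$ is at most $2\sqrt\delta<1$. This matrix passes every test that does not depend on $G$. Negating a column only permutes the outcomes of the tests, so we may assume that $A$ is non-negative. Let $v_1,\dots,v_n$ be its first $n$ columns, normalized.

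*Bounding its correlations.* Suppose that $A$ preserves the norm of $\mathbf 1_T$, where $T\subseteq[n]$. By non-negativity,
$$(1-\varepsilon)^2\Big\|\sum_{i\in T}v_i\Big\|_2^2\le\|A\mathbf 1_T\|_2^2\le(1+\varepsilon)^2|T|,\qquad\text{so}\qquad\sum_{\substack{i,j\in T\\ i\ne j}}\langle v_i,v_j\rangle\le5\varepsilon|T| .$$
Taking $|T|=2$ shows that Lemma 5.1 applies with $\gamma=5\varepsilon$. Next take $T=G$ and average over $G$, using $\langle v_i,v_j\rangle\le5\varepsilon$ when a test fails. Since $N\le\delta^{-1/2}$,
$$\rho\le\frac{5\varepsilon}{N-1}+2\sqrt\delta\cdot5\varepsilon\le\frac{20\varepsilon}N .$$

*Comparing the bounds.* Lemma 5.1(a) now gives $m\ge N/(200\varepsilon^2)\ge2N$. In particular $N<n$, so $N=\Theta(\log(1/\delta))$. Also $n\ge4$, so $\log(n/2)=\Omega(\min\{\log d,\log(1/\delta)\})$. With $M=\varepsilon^{-2}\log(1/\delta)$, Lemma 5.1(b) gives
$$m=\Omega\left(\frac{M\,\min\{\log d,\log(1/\delta)\}}{\log(m/\varepsilon)}\right).$$
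If $m\le M^2$, then $\log(m/\varepsilon)\le3\log M$ and the theorem follows. If $m>M^2$, it holds because $M\ge\log(1/\delta)$. $\blacksquare$

# Appendix

## A Variants of Theorem 1

**Dimension versus Sparsity.** For $e\le B\le1/\delta$, take $s=\lceil4\varepsilon^{-1}\log_B(3/\delta)\rceil$ and $m=\lceil Bs^2\rceil$. Theorem 1 bounds the failure probability by $3B^{-\varepsilon s/4}\le\delta$. This is the tradeoff of [Jag19].

**Blocks.** Suppose that $s$ divides $m$. Split the rows into $s$ equal blocks, and let $S_j$ contain one independent uniform row from each block. Then $\Pr[U\subseteq S_j]$ is either $0$ or $(s/m)^{|U|}$. Section 4 used the distribution of $S_j$ only through $|S_j|=s$ and (4.1), so Theorem 1 holds unchanged.

**Limited Independence.** Let $q$ be the least even integer with $q\ge\ln(2/\delta)$. Lemma 4.2 gives $\mathbb E\cosh(\lambda Z(x))\le\sqrt2$, and hence $\mathbb E[Z(x)^q]\le\sqrt2\,q!/\lambda^q$.

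Each monomial of $Z(x)^q$ involves at most $2q$ matrix entries. This moment is therefore unchanged if the columns are only $2q$-wise independent. In the block construction, it is also unchanged if the signs and the row choices come from two independent $2q$-wise independent families. In both cases, Markov's inequality gives
$$\Pr[|Z(x)|>\varepsilon]\le\sqrt2\,\big(q/(\lambda\varepsilon)\big)^q .$$
For $s=\lceil16q/\varepsilon\rceil$ and $m=s^2$ we have $\lambda\varepsilon\ge(4\ln2)\,q\ge eq$, so this probability is at most $\delta$.
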